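# Learning Parities from Label Proportions: An Optimal Algorithm and Exact Approximation Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In learning from label proportions, examples arrive in bags and only the number of positive labels in each bag is reported. We ask what fraction of the bags an efficient learner can fit when some parity fits all of them. For bags of size at most $q$, Guruswami and Saket gave an algorithm that fits a $2^{2-q}$ fraction and proved that exceeding $q/2^{q-1}$ is NP-hard. We close this gap with a deterministic algorithm that attains $q/2^{q-1}$. On bags with $t$ positives, $0<t<q$, it attains $(s+1)/2^s$, where $s=\max\{t,q-t\}$. For balanced bags this halves the exponent of the earlier guarantee. The proof rests on a sharp inequality for binary affine spaces spanned by vectors of one weight. We prove matching NP-hardness whenever $t$ is odd or $2t\ge q-1$. More generally, for every finite family of aggregation rules over a prime field, and for hypotheses built from a fixed number of linear forms, the approximation threshold is the value of an explicit finite game. We also obtain closed forms for multiclass histograms, for some improper learners, and for samples with a few incorrect counts.

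## 1 Introduction

Individual labels are often too costly to collect or too sensitive to release, while totals over groups of examples are available. Learning from label proportions (LLP) uses such totals to train a classifier for individual examples. Its statistical side has been studied through moment estimation, generalization bounds and unbiased losses [1, 2, 3].

Aggregation also has a computational price. Halfspaces are easy to fit to correctly labeled points, but hard to fit to correctly counted pairs [4, 5]. Parities behave similarly. Gaussian elimination handles bags of size one or two. For bags of size at most $q\ge3$, Guruswami and Saket [6] showed that it is NP-hard to find a parity satisfying a $q/2^{q-1}+\varepsilon$ fraction of the bags, even when some parity satisfies all of them. Their algorithm satisfies a $2^{2-q}$ fraction in expectation. The bounds differ by a factor $q/2$, and the hard instances use only bags with one positive. This leaves two questions. What is the best efficiently attainable accuracy, and how does it depend on the reported count?

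We answer both. The learner repeatedly extracts the linear equations implied by a count together with the equations it already knows. When no new equation appears, the label vectors still possible for each bag form an affine space spanned by vectors with the correct count. We find the least possible density of correct vectors in such a space. A reduction then shows that, in the worst case, no efficient learner improves on a few ways of rounding this system of equations.

**Our contributions**

- **An optimal algorithm.** The threshold for bags of size at most $q$ is exactly $q/2^{q-1}$. For $p$ classes, with $p$ prime and histogram feedback, it is $q/p^{q-1}$.
- **A guarantee for each count.** With $s=\max\{t,q-t\}$, the algorithm attains $(s+1)/2^s$. This is optimal if $t$ is odd or $2t\ge q-1$. Smaller even counts can be strictly easier, as we show by solving $t=2$.
- **A complete characterization.** For every finite family of aggregation rules, the threshold is the value of a linear program of constant size. This also covers arbitrary functions of a fixed number of parities as hypotheses.
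- **Incorrect counts.** If $t$ is odd or $2t\ge q$, an arbitrarily small constant fraction of incorrect counts lowers the threshold from $(s+1)/2^s$ to $2^{-s}$.

Sec. 2 covers background and earlier work. Sec. 3 gives the model, the algorithm and the theorems. Sec. 4 compares the bounds numerically, and Sec. 5 concludes. The appendices contain the deferred proofs.

## 2 Preliminaries

We first set up the linear-algebraic notation and then describe the closest results.

### 2.1 Supervised Learning of Parities

Let $p$ be prime and $\mathbb F=\mathbb F_p$. A linear classifier on $\mathbb F^d$ is a map $x\mapsto\langle w,x\rangle$. For $p=2$ it is a *parity*. Each labeled example gives one linear equation in $w$, so a consistent classifier can be found by elimination.

Write $\operatorname{aff}(S)$ for the affine hull of a nonempty set $S$, and $|y|$ for Hamming weight. For a nonempty affine subspace $A$, let $A^0=\{y-y':y,y'\in A\}$ be its direction space. For $\lambda\in\mathbb F$, define
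$$
A^\lambda=\lambda y+A^0\qquad(y\in A).
$$
This does not depend on the choice of $y$, and $A^1=A$. A linear map $X$ sends the uniform distribution on $A^\lambda$ to the uniform distribution on $(XA)^\lambda$.

### 2.2 Related Work

**Computational LLP.** Saket [4, 5] gave approximation algorithms and hardness results for halfspaces on worst-case bags. The hardness extends to functions of constantly many halfspaces. Brahmbhatt, Saket and Raghuveer [7] learn halfspaces from random Gaussian bags. The closest work is [6]. Its algorithm imposes each count modulo two, fixes the labels in bags containing one class only, and samples a solution. To our knowledge, its two bounds were the best known for parities.

**Satisfiable algebraic constraints.** Håstad [8] proved that nearly satisfiable linear systems cannot be approximated better than by a random assignment. For satisfiable systems of low-degree equations over $\mathbb F_2$, he obtained an optimal algorithm by eliminating implied affine constraints before sampling [9]. Our closure step applies that idea to bags. Its analysis for counts needs a different inequality, Theorem 2 below. Arvind and Guruswami [10] study CNF satisfiability inside an affine subspace. An LLP learner, in contrast, is free to violate the implied equations, and sometimes gains by doing so.

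**Hardness reductions.** We use Smooth Label Cover [11, 12] and folding over a subspace, as in [13]. Our reduction follows the parity reduction of [6]. We extend it to arbitrary test distributions, mixtures of tests and several linear forms.

*Table 1. Notation.*

| Symbol | Meaning |
|---|---|
| $d,\ m$ | Dimension and number of bags |
| $q,\ t,\ s$ | Bag size, positive count, and $\max\{t,q-t\}$ |
| $S_{q,t}$ | Vectors of weight $t$ in $\mathbb F_2^q$ |
| $P_B$ | Label vectors allowed for bag $B$ |
| $X_B$ | Linear map from $w$ to the labels it gives to $B$ |
| $A^\lambda$ | The coset $\lambda y+A^0$, where $y\in A$ |
| $\ell,\ \mathcal G$ | Number of linear forms in a hypothesis, and the maps that may combine them |

## 3 Affine Closure Method

We describe the data, give the algorithm and its guarantee for each count, and then identify the exact threshold. Unless a running time displays them, $p$, $q$ and $\ell$ are constants.

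### 3.1 Bag Model

A *bag* $B$ consists of a tuple $(x_1,\dots,x_q)$ of points of $\mathbb F^d$ and a nonempty *rule* $P_B\subseteq\mathbb F^q$. Points may repeat. A hypothesis $h$ *satisfies* $B$ if $(h(x_1),\dots,h(x_q))\in P_B$. Put $X_Bw=(\langle w,x_j\rangle)_{j\le q}$.

In binary LLP the rule is $S_{q,t}$. In multiclass LLP it is a *histogram rule*, the set of all rearrangements of one vector.

A *sample* is a list of $m$ bags, and the *accuracy* of $h$ is the fraction that it satisfies. The sample is *realizable* if some linear classifier has accuracy one.

To treat proper and improper learners together, fix a nonempty family $\mathcal G$ of maps $\mathbb F^\ell\to\mathbb F$. Assume that $z\mapsto g(Hz)$ belongs to $\mathcal G$ for all $g\in\mathcal G$ and $H\in\mathbb F^{\ell\times\ell}$. A *$\mathcal G$-hypothesis* is a function
$$
h(x)=g(\langle w^1,x\rangle,\dots,\langle w^\ell,x\rangle),\qquad g\in\mathcal G.
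$$
We use three families:

- $\mathcal G_{\rm lin}=\{z\mapsto az\}$, with $\ell=1$, which gives proper learning;
- $\mathcal G_{\rm aff}=\{z\mapsto az+b\}$, with $\ell=1$;
- $\mathcal G_\ell$, the family of all maps $\mathbb F^\ell\to\mathbb F$.

Let $\mathcal P$ be a nonempty finite family of rules. We call $\theta$ the *threshold* of $(\mathcal P,\mathcal G)$ if both statements below hold for samples with rules in $\mathcal P$.

1. A deterministic polynomial-time algorithm finds a $\mathcal G$-hypothesis of accuracy at least $\theta$ on every realizable sample.
2. For every $0<\varepsilon<1-\theta$, it is NP-hard to distinguish realizable samples from samples on which every $\mathcal G$-hypothesis has accuracy at most $\theta+\varepsilon$.

### 3.2 Closure Algorithm

Call a nonempty affine subspace $A$ *$P$-generated* if $A=\operatorname{aff}(A\cap P)$.

**Algorithm 1 (affine closure).**

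1. Set $W=\mathbb F^d$.
2. While some bag $B$ has an image $A_B=X_BW$ that is not $P_B$-generated, replace $W$ by
$$
\{w\in W:\ X_Bw\in\operatorname{aff}(A_B\cap P_B)\}.
$$
3. Return $W$.

**Lemma 1 (Closure and rounding).** *Consider a realizable sample with bags of size at most $q$.*

*(a) Algorithm 1 runs in time $\operatorname{poly}(m,d,p^q)$. It returns a nonempty affine subspace $W$ such that $X_BW$ is $P_B$-generated for every bag $B$.*

*(b) Fix $g\in\mathcal G$ and $\lambda\in\mathbb F^\ell$. Form a random hypothesis from $g$ and independent vectors $w^a$ uniform on $W^{\lambda_a}$. A $\mathcal G$-hypothesis whose accuracy is at least the expected accuracy of this one can be found deterministically in time $\operatorname{poly}(m,d,p^{\ell q})$.*

See Appendix A.1 for the proof.

As an example, take $t=1$, and suppose that the current equations say $y_1=1$ and $y_2+\dots+y_q=0$. The count is then correct modulo two, but a random solution has the right count only with probability $2^{2-q}$. Algorithm 1 notices that only one of these label vectors is allowed and fixes it. The new equations can trigger further deductions in other bags.

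### 3.3 Guarantee for Each Count

For $0<t<q$ define
$$
\rho(q,t)=\frac{s+1}{2^s},\qquad s=\max\{t,q-t\},
$$
and put $\rho(q,0)=\rho(q,q)=1$.

**Theorem 2 (Density of one weight).** *Let $0<t<q$, and let $A\subseteq\mathbb F_2^q$ be an affine subspace that meets $S_{q,t}$.*

*(a) $|A\cap S_{q,t}|\ge2^{-s}|A|$.*

*(b) If $A$ is $S_{q,t}$-generated, then $|A\cap S_{q,t}|\ge(s+1)2^{-s}|A|$.*

*Proof sketch.* After a translation, the vectors of weight $t$ form a union of large linear subspaces indexed by the permutations of $s$ elements. Changing the permutation by a transposition introduces at most one new direction. Each new direction contributes half of a subspace to the union, and the directions must eventually span the whole space. Appendix A.2 gives the full proof. ∎

A generated space of dimension $D$ contains at least $D+1$ allowed vectors. That observation proves (b) when $D\le s$. However, $D$ can be as large as $2s-1$, and (b) then asserts exponentially many allowed vectors.

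**Theorem 3 (Learning guarantee).** *Given a realizable binary LLP sample in which bag $B$ has size $q_B\le q$ and count $t_B$, one can deterministically find, in time $\operatorname{poly}(m,d,2^q)$, a parity that satisfies at least*
$$
\sum_B\rho(q_B,t_B)\ \ge\ \frac{q}{2^{q-1}}\,m
$$
*bags.*

*Proof.* Let $w$ be uniform on the output $W$ of Algorithm 1. Then $X_Bw$ is uniform on a generated subspace. If $t_B\in\{0,q_B\}$, this subspace is the single allowed vector. Otherwise Theorem 2(b) applies. So $B$ is satisfied with probability at least $\rho(q_B,t_B)$, and Lemma 1(b) removes the randomness. The last inequality holds because $(s+1)/2^s$ is nonincreasing on the nonnegative integers and $s\le q-1$ when $0<t_B<q_B$. ∎

If parities may have a constant term, append a coordinate equal to $1$ to every point. The same guarantee follows.

### 3.4 Theoretical Analysis

Sampling from $W$ is not the learner's only option. For example, it can sample from $W^0$, which sets every right-hand side of the system to zero. The following game accounts for these choices.

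A *test* is a pair $(P,A)$ with $P\in\mathcal P$ and $A$ a $P$-generated subspace. A *strategy* is a pair $(g,\lambda)\in\mathcal G\times\mathbb F^\ell$. For any affine subspace $A\subseteq\mathbb F^q$, let $Y$ be a random $\ell\times q$ matrix with independent rows, where row $a$ is uniform on $A^{\lambda_a}$. Denote its columns by $Y_1,\dots,Y_q$, and set
$$
\operatorname{pay}(g,\lambda;P,A)=\Pr\big[(g(Y_1),\dots,g(Y_q))\in P\big],
$$
$$
\operatorname{val}(\mathcal P,\mathcal G)=\min_\nu\ \max_{(g,\lambda)}\ \mathbb E_{(P,A)\sim\nu}\operatorname{pay}(g,\lambda;P,A). \tag{3.1}
$$
Here $\nu$ ranges over distributions on tests. Problem (3.1) is a rational linear program whose size does not depend on $d$ or $m$.

**Theorem 4 (Exact threshold).** *The threshold of $(\mathcal P,\mathcal G)$ is $\operatorname{val}(\mathcal P,\mathcal G)$.*

The hardness half uses the following reduction, which is proved in Appendix B.

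**Lemma 5 (Reduction).** *Fix finitely many rules $P_k\subseteq\mathbb F^{q_k}$, rational distributions $\mu_k$ on $\mathbb F^{q_k}$, and rational weights $\nu_k\ge0$ with sum one. Put $A_k=\operatorname{aff}(\operatorname{supp}\mu_k)$ and*
$$
\alpha=\sum_k\nu_k\,\mu_k(P_k),\qquad
\beta=\max_{(g,\lambda)}\sum_k\nu_k\operatorname{pay}(g,\lambda;P_k,A_k).
$$
*For every $0<\varepsilon<\alpha-\beta$, it is NP-hard to distinguish the following cases for samples with these rules: some linear classifier has accuracy at least $\alpha$; every $\mathcal G$-hypothesis has accuracy at most $\beta+\varepsilon$.*

*Proof of Theorem 4.* Run Algorithm 1. The pairs $(P_B,X_BW)$ are tests. Let $\nu$ be their empirical distribution, and find the best strategy against $\nu$ by enumeration. Its average payoff is at least (3.1). This payoff equals the expected accuracy in Lemma 1(b), so that lemma gives the required hypothesis.

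For hardness, take a rational minimizer $\nu$ of (3.1). For each test $(P_k,A_k)$, let $\mu_k$ be uniform on $A_k\cap P_k$. Its support has affine hull $A_k$. Lemma 5 applies with $\alpha=1$ and $\beta=\operatorname{val}(\mathcal P,\mathcal G)$. ∎

**Corollary 6 (Generalization).** *Let $\theta=\operatorname{val}(\mathcal P,\mathcal G)$. Suppose that bags with rules in $\mathcal P$ are drawn independently from an arbitrary distribution on which some linear classifier has accuracy one. With*
$$
m\ge\frac{\ell d\ln p+\ln|\mathcal G|+\ln(1/\delta)}{2\varepsilon^2}
$$
*bags, the learner of Theorem 4 has population accuracy at least $\theta-\varepsilon$ with probability at least $1-\delta$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time learner using $\mathcal G$-hypotheses attains $\theta+\varepsilon$ with probability $2/3$ on all such distributions, for any fixed $\varepsilon>0$.*

*Proof.* There are at most $|\mathcal G|p^{\ell d}$ hypotheses, so the first claim follows from Hoeffding's inequality and a union bound. For the second, take a hard sample with gap parameter $\varepsilon/2$. Run the learner, within its time bound, on the uniform distribution over this sample. Accept if the output has accuracy at least $\theta+\varepsilon$. This decides the NP-hard problem with one-sided error. ∎

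### 3.5 Thresholds in Closed Form

We now evaluate the game. The proofs of the next three theorems are in Appendices C.1–C.3.

**Theorem 7 (Bounded bag size).** *Let $q\ge2$, and let $\mathcal P$ contain all histogram rules over $\mathbb F_p$ of size at most $q$. For both $\mathcal G_{\rm lin}$ and $\mathcal G_{\rm aff}$, the threshold is $q/p^{q-1}$.*

For $p=2$, the hardness half is Theorem 1.3 of [6]. That result is stated for bags that are sets, and our algorithm accepts such bags. The value $q/2^{q-1}$ therefore does not depend on whether points may repeat.

**Theorem 8 (Fixed size and count).** *Let $p=2$ and $0<t<q$, and let $\theta(q,t)$ be the threshold of $(\{S_{q,t}\},\mathcal G_{\rm lin})$. Then $\theta(q,t)\ge\rho(q,t)$, and the following hold.*

*(a) If $t$ is odd or $2t\ge q-1$, then $\theta(q,t)=(s+1)/2^s$.*

*(b) If $q\ge5$, then $\theta(q,2)=\lfloor(q-1)^2/4\rfloor\big/2^{q-2}$.*

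**Theorem 9 (Functions of several parities).** *Let $p=2$, $\ell\ge1$ and $N=2^\ell$.*

*(a) For LLP with bags of size at most three, the threshold for $\mathcal G_\ell$ is $3/4$.*

*(b) There is $q_0(\ell)$ such that, for $q\ge q_0(\ell)$, the threshold of $(\{S_{q,1}\},\mathcal G_\ell)$ is*
$$
\frac{q}{N^{q-1}}\left\lceil\frac{(N-1)^{q-1}}{N}\right\rceil .
$$
*It is attained by a conjunction of $\ell$ parities.*

**Remarks.** (i) For $q\ge6$, Theorem 8(b) exceeds $\rho(q,2)=(q-1)/2^{q-2}$. The gain comes from the option of sampling in $W^0$, and so violating equations that every perfect parity obeys. (ii) No fixed number of parities improves on one parity for bags of size three. For large bags with one positive, $\ell$ parities change the base of the exponential decay from $1/2$ to $1-2^{-\ell}$.

### 3.6 Incorrect Counts

Algorithm 1 relies on every count being correct. The next result measures what this assumption is worth.

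**Theorem 10 (Agnostic threshold).** *Let $p=2$ and $0<t<q$, with $t$ odd or $2t\ge q$. Consider arbitrary samples with rule $S_{q,t}$, and let $\mathrm{OPT}$ be the best accuracy of a parity. A parity of accuracy at least $2^{-s}\,\mathrm{OPT}$ can be found in deterministic polynomial time. For every sufficiently small $\varepsilon>0$, it is NP-hard to distinguish $\mathrm{OPT}\ge1-\varepsilon$ from $\mathrm{OPT}\le2^{-s}+\varepsilon$.*

See Appendix C.4 for the proof. In this range, exact counts improve the attainable accuracy by precisely the factor $s+1$.

## 4 Numerical Comparison

Table 2 evaluates the formulas for proper learning. Every numerical entry in its last two columns is attained by an algorithm and matched by NP-hardness.

*Table 2. Worst-case accuracy for bags of size $q$ with $t$ positives.*

| $(q,t)$ | Guarantee of [6] | Realizable threshold (Thm. 8) | Agnostic ratio (Thm. 10) |
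|---|---|---|---|
| $(3,1)$ | $1/2$ | $3/4$ | $1/4$ |
| $(4,1)$ | $1/4$ | $1/2$ | $1/8$ |
| $(4,2)$ | $1/4$ | $3/4$ | $1/4$ |
| $(6,2)$ | $1/16$ | $3/8$ | not covered |
| $(6,4)$ | $1/16$ | $5/16$ | $1/16$ |
| $(10,3)$ | $1/256$ | $1/16$ | $1/128$ |
| $(10,5)$ | $1/256$ | $3/16$ | $1/32$ |
| $(20,10)$ | $1/262144$ | $11/1024$ | $1/1024$ |

The improvement over [6] is a factor $q/2$ for one positive and is exponential in $q$ for balanced bags. The rows $(6,2)$ and $(6,4)$ differ because parities without a constant term are not closed under complementation.

## 5 Conclusion

We determined how well parities can be fitted to label proportions in polynomial time. Affine closure followed by rounding attains $q/2^{q-1}$ on bags of size at most $q$, matching the known hardness bound. With the best choice of rounding, it is optimal for every finite family of aggregation rules.

**Limitations and future work.** (i) For even $t$ with $4\le t\le(q-2)/2$, Theorem 4 determines the threshold, but we have no closed form. The first such pair is $(q,t)=(10,4)$. (ii) Some hard samples repeat points within a bag, so the threshold for a fixed count may be higher when points must be distinct. (iii) The hardness results cover functions of a fixed number of linear forms. They do not cover general low-degree polynomials.

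## Appendix A. The Algorithm and the Density Bound

### A.1 Proof of Lemma 1

(a) Let $w^*$ satisfy every bag. If $w^*\in W$, then $X_Bw^*\in A_B\cap P_B$. So this intersection is nonempty, and $w^*$ survives the update.

At an update, $\operatorname{aff}(A_B\cap P_B)$ is a proper affine subspace of $A_B=X_BW$. The dimension of $W$ therefore decreases, and there are at most $d$ updates. Checking or updating a bag requires Gaussian elimination and the enumeration of at most $p^q$ vectors. The stopping condition is the stated property.

(b) Choose $w^\circ\in W$ and a basis $v_1,\dots,v_D$ of $W^0$. Write $w^a=\lambda_aw^\circ+\sum_b\xi_{ab}v_b$, with independent uniform coefficients $\xi_{ab}\in\mathbb F$.

After any set of coefficients is fixed, the matrix with rows $X_Bw^1,\dots,X_Bw^\ell$ is uniform on a computable affine space with at most $p^{\ell q}$ elements. The conditional expected accuracy can thus be computed exactly. Fix the coefficients one at a time, each time choosing a value that does not decrease it. ∎

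### A.2 Proof of Theorem 2

Fix $y\in A\cap S_{q,t}$. Split each $c\in A^0$ into its restriction $a$ to the support of $y$ and its restriction $b$ to the remaining coordinates. Pad both with zeros to length $s$. This identifies $A^0$ with a linear space $C\subseteq\mathbb F_2^s\times\mathbb F_2^s$.

We have $|y+c|=t-|a|+|b|$. Call $(a,b)$ *balanced* if $|a|=|b|$. The density to be bounded is then the fraction of balanced words in $C$.

Let permutations $\pi$ of $[s]$ act on $\mathbb F_2^s$ by permuting coordinates, and define
$$
H_\pi=\{(a,b)\in C:\ b=\pi a\}.
$$
Two binary vectors have equal weight exactly when one is a rearrangement of the other. Hence the balanced words are exactly $\bigcup_\pi H_\pi$. The space $H_\pi$ is the kernel of the linear map $C\to\mathbb F_2^s$ given by $(a,b)\mapsto b+\pi a$. So $|H_\pi|\ge2^{-s}|C|$, which proves (a).

For (b), the hypothesis says that the balanced words span $C$. In particular, $|a|+|b|$ is even throughout $C$. The map above then takes values in the even-weight subspace of $\mathbb F_2^s$, so
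$$
|H_\pi|\ge2^{1-s}|C|\qquad\text{for every }\pi. \tag{A.1}
$$

Transpositions generate the symmetric group. We can therefore list all permutations as $\pi_1,\dots,\pi_{s!}$ so that each $\pi_i$ with $i>1$ equals $\pi_{i'}\tau$ for some $i'<i$ and some transposition $\tau$. Put
$$
V_i=H_{\pi_1}+\dots+H_{\pi_i}.
$$
Since the balanced words span $C$, we have $V_{s!}=C$.

Suppose that $\pi_i=\pi_{i'}\tau$, where $\tau$ exchanges positions $u$ and $v$. If $(a,b)\in H_{\pi_i}$ and $a_u=a_v$, then $\tau a=a$, and so $(a,b)\in H_{\pi_{i'}}\subseteq V_{i-1}$. Thus $H_{\pi_i}\cap V_{i-1}$ has codimension at most one in $H_{\pi_i}$. This has two consequences:

- $\dim V_i\le\dim V_{i-1}+1$.
- If the dimension increases, half of $H_{\pi_i}$ lies in $V_i\setminus V_{i-1}$. By (A.1), this set then contains at least $2^{-s}|C|$ balanced words.

Let $j\le s-1$ be the codimension of $V_1=H_{\pi_1}$ in $C$. The dimension increases exactly $j$ times. The sets $V_i\setminus V_{i-1}$ are disjoint from one another and from $V_1$, and every word of $V_1$ is balanced. The fraction of balanced words is therefore at least
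$$
2^{-j}+j\,2^{-s}=\frac{2^{s-j}+j}{2^s}\ge\frac{s+1}{2^s},
$$
where we used $2^{s-j}\ge s-j+1$. ∎

## Appendix B. Proof of Lemma 5

**Smooth Label Cover.** An instance consists of a regular graph $(V,E)$, label sets $[M]$ and $[M']$, and a map $\pi_{e,v}:[M]\to[M']$ for each edge $e$ and endpoint $v$. A labeling $\sigma:V\to[M]$ satisfies $e=\{u,v\}$ if $\pi_{e,u}(\sigma(u))=\pi_{e,v}(\sigma(v))$.

We use the following result of [12], also stated as Theorem 2.4 of [6]. There is $c_0>0$ such that, for all fixed integers $Q,R\ge1$, it is NP-hard to distinguish these cases:

- YES: some labeling satisfies every edge.
- NO: every labeling satisfies less than a $2^{-c_0R}$ fraction of the edges.

The sizes $M$ and $M'$ depend only on $Q$ and $R$. The instances have two further properties.

- *Smoothness.* For every vertex $v$ and labels $i\ne i'$, at most a $1/Q$ fraction of the edges $e$ at $v$ have $\pi_{e,v}(i)=\pi_{e,v}(i')$.
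- *Weak expansion.* For fixed $\eta>0$, every set of at least $\eta|V|$ vertices induces at least $\eta^2|E|/2$ edges.

**Parameters.** Let $q=\max_kq_k$ and $\omega=e^{2\pi\mathrm i/p}$, and fix $y_k^\circ\in\operatorname{supp}\mu_k$ for each $k$. The differences $y-y_k^\circ$, for $y\in\operatorname{supp}\mu_k$, include zero and span $A_k^0$. Hence no nonzero linear functional $\psi$ on $A_k^0$ is constant on them. There are finitely many such pairs $(k,\psi)$, so some $\gamma\in(0,1)$ satisfies
$$
\big|\mathbb E_{y\sim\mu_k}\,\omega^{\psi(y-y_k^\circ)}\big|\le\gamma \tag{B.1}
$$
for all of them. Set $\eta=\varepsilon/(2p^\ell)$. Choose positive integers $K,Q,R$, in that order, with
$$
p^{\ell q}\gamma^K\le\frac\varepsilon2,\qquad Q\ge\frac{4K^2}{\eta^2},\qquad 2^{-c_0R}\le\frac{\eta^2}{4K^2}.
$$

**Construction.** Let $U\subseteq\mathbb F^{V\times[M]}$ be the linear space of vectors $w$ such that
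$$
\sum_{i:\,\pi_{e,u}(i)=b}w_{u,i}=\sum_{i:\,\pi_{e,v}(i)=b}w_{v,i}
\qquad\text{for all }e=\{u,v\}\in E,\ b\in[M']. \tag{B.2}
$$
Compute a matrix $\Phi$ whose columns span $U$. We describe points $x\in\mathbb F^{V\times[M]}$ and give the learner $\Phi^{\mathsf T}x$. Since $\langle z,\Phi^{\mathsf T}x\rangle=\langle\Phi z,x\rangle$, the learner's linear forms are exactly the maps $x\mapsto\langle w,x\rangle$ with $w\in U$.

Generate a bag as follows.

1. Choose $v\in V$ uniformly. Independently, choose $k$ with probability $\nu_k$.
2. Draw $y_1,\dots,y_M$ independently from $\mu_k$.
3. For $j\le q_k$, let $x_j$ have entry $(y_i)_j$ at coordinate $(v,i)$ for each $i\in[M]$, and zero elsewhere.
4. Output $(x_1,\dots,x_{q_k})$ with rule $P_k$.

For each $v$ there are constantly many outcomes, with rational probabilities that do not depend on the instance. Listing them with suitable multiplicities gives a sample of $O(|V|)$ bags whose empirical distribution is exactly this one. The reduction is thus deterministic and runs in polynomial time. The label vector that $w$ gives to the bag is
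$$
\sum_{i=1}^Mw_{v,i}\,y_i. \tag{B.3}
$$

**YES case.** Let $\sigma$ satisfy every edge, and set $w_{v,i}=\mathbf 1\{i=\sigma(v)\}$. Then $w\in U$, and (B.3) equals $y_{\sigma(v)}$, which has law $\mu_k$. The accuracy of $w$ is $\alpha$.

**NO case.** Fix a hypothesis given by $g\in\mathcal G$ and $w^1,\dots,w^\ell\in U$. Write $w_v=(w_{v,i})_{i\in[M]}$, and let $L_v$ be the span of $w_v^1,\dots,w_v^\ell$. Call $v$ *sparse* if $L_v$ contains a nonzero vector of weight at most $K$.

*Step 1: fewer than an $\varepsilon/2$ fraction of the vertices are sparse.* Suppose otherwise. There are at most $p^\ell$ linear combinations of $w^1,\dots,w^\ell$. So one of them, $w\in U$, has $1\le|w_v|\le K$ for all $v$ in a set $V'$ of at least $\eta|V|$ vertices.

The set $V'$ induces at least $\eta^2|E|/2$ edges. Discard such an edge $e$ if, for one of its endpoints $v$, the map $\pi_{e,v}$ is not injective on $\operatorname{supp}w_v$. By smoothness, the number discarded is at most
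$$
2|E|\binom K2\frac1Q\le\frac{\eta^2|E|}4 .
$$
For each remaining edge $e=\{u,v\}$, injectivity and (B.2) give
$$
\pi_{e,u}(\operatorname{supp}w_u)=\pi_{e,v}(\operatorname{supp}w_v)\ne\emptyset .
$$
Label each $v\in V'$ independently and uniformly from $\operatorname{supp}w_v$, and label the other vertices arbitrarily. Each remaining edge is satisfied with probability at least $1/K^2$. Some labeling therefore satisfies at least an $\eta^2/(4K^2)\ge2^{-c_0R}$ fraction of all edges, a contradiction.

*Step 2: at every other vertex, the hypothesis behaves like a strategy.* Fix a vertex $v$ that is not sparse. Choose a basis $u^1,\dots,u^r$ of $L_v$, where $0\le r\le\ell$, and write $w_v^b=\sum_{a\le r}H_{ba}u^a$. Pad $H$ with zero columns to size $\ell\times\ell$. Define
$$
g'(z)=g(Hz),\qquad \lambda_a=\sum_iu_i^a\quad(a\le r),\qquad\lambda_a=0\quad(a>r).
$$
Then $(g',\lambda)$ is a strategy, and it does not depend on $k$.

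Now fix $k$, and put $Z^a=\sum_iu_i^a(y_i-y_k^\circ)\in A_k^0$. We claim that $(Z^1,\dots,Z^r)$ is within total variation distance $\varepsilon/2$ of the uniform distribution on $(A_k^0)^r$.

A nontrivial character of this group is given by linear functionals $\phi_1,\dots,\phi_r$ on $A_k^0$ that are not all zero. By independence, its expectation is
$$
\prod_{i=1}^M\mathbb E\,\omega^{\psi_i(y_i-y_k^\circ)},\qquad\text{where }\psi_i=\sum_au_i^a\phi_a .
$$
Choose $z\in A_k^0$ with $\phi_a(z)\ne0$ for some $a$. The vector $(\psi_i(z))_i=\sum_a\phi_a(z)u^a$ is a nonzero element of $L_v$, so its weight exceeds $K$. Hence more than $K$ of the functionals $\psi_i$ are nonzero. By (B.1), the product has modulus at most $\gamma^K$. The group has at most $p^{\ell q}$ characters, so Fourier inversion bounds the total variation distance by $p^{\ell q}\gamma^K\le\varepsilon/2$. This proves the claim.

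We have $\sum_iu_i^ay_i=\lambda_ay_k^\circ+Z^a$. These $r$ vectors are therefore jointly within $\varepsilon/2$ of independent uniform vectors on $A_k^{\lambda_1},\dots,A_k^{\lambda_r}$. By (B.3), the hypothesis labels the bag by applying $g'$ to the columns of a matrix whose first $r$ rows are these vectors. The function $g'$ ignores the other rows. Conditional on $v$, the accuracy is thus at most
$$
\sum_k\nu_k\operatorname{pay}(g',\lambda;P_k,A_k)+\frac\varepsilon2\le\beta+\frac\varepsilon2 .
$$
Adding the sparse vertices gives total accuracy at most $\beta+\varepsilon$. ∎

## Appendix C. Evaluating the Game

By Theorem 4, it suffices to compute (3.1). A strategy, or a mixture of strategies, that earns at least $\theta$ on every test shows that the value is at least $\theta$. A test on which every strategy earns at most $\theta$ shows the reverse inequality.

### C.1 Proof of Theorem 7

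A histogram determines the sum of the labels. A generated subspace therefore has dimension $D\le q-1$, and it contains at least $D+1$ allowed vectors. The strategy $(\mathrm{id},1)$ earns at least $(D+1)/p^D\ge q/p^{q-1}$.

Conversely, take $P=\{e_1,\dots,e_q\}$ and $A=\operatorname{aff}(P)=\{y:\sum_jy_j=1\}$. A constant $g$ earns zero, because $q\ge2$. If $g(z)=az+b$ with $a\ne0$, the label vector is uniform on a hyperplane with $p^{q-1}$ points. At most $q$ of them lie in $P$. ∎

### C.2 Proof of Theorem 8

The zero function earns nothing. The other two strategies earn the density of $S_{q,t}$ in $A$ and in $A^0$, respectively. Theorem 2(b) gives $\theta(q,t)\ge\rho(q,t)$.

(a) In each of three cases, we give a test on which both densities are at most $(s+1)/2^s$.

*Case 1: $2t\ge q$, so $s=t$.* Let
$$
A=\{y:\ y_1+\dots+y_{t+1}\equiv t\ (\mathrm{mod}\ 2),\ \ y_j=0\text{ for }j>t+1\}.
$$
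It has dimension $t$. It contains exactly $t+1$ vectors of weight $t$, and they are affinely independent, so they generate it. If $t$ is even, then $A^0=A$. If $t$ is odd, then $A^0$ contains only vectors of even weight and earns zero.

*Case 2: $t$ is odd and $2t<q$, so $s=q-t$.* Let
$$
A=\{y:\ y_1+\dots+y_{s+1}=1,\ \ y_j=1\text{ for }j>s+1\}.
$$
It has dimension $s$, and $t-1$ of its coordinates are fixed to one. Its vectors of weight $t$ are the $s+1$ vectors with exactly one $1$ among the first $s+1$ positions. They are affinely independent and generate $A$. Again $A^0$ contains only vectors of even weight.

*Case 3: $t$ is even and $q=2t+1$, so $s=t+1$.* Let
$$
A=\{y:\ y_1=\dots=y_t,\ \ y_{t+1}+\dots+y_q=0\}.
$$
This is a linear space of dimension $s$, so $A^0=A$. It contains $t+1$ vectors of weight $t$ supported on the last $t+1$ positions. Their affine hull is the even-weight space on those positions. The only other vector of weight $t$ in $A$ is the indicator of $[t]$, and adding it generates $A$. The density is $(t+2)/2^{t+1}=(s+1)/2^s$.

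(b) Identify vectors of weight two with edges on the vertex set $[q]$. Let $A$ be generated by the nonempty edge set $S=A\cap S_{q,2}$, and let $L$ be the linear span of $S$. Then $L=A\cup A^0$. The two sets have equal size and are either equal or disjoint. The equal mixture of the two nonzero strategies therefore earns the density of $S_{q,2}$ in $L$.

Let the components of the graph $([q],S)$ have sizes $q_1,\dots,q_\kappa$. The space $L$ consists of the vectors with even weight on every component. Its dimension is $q-\kappa$, so the density is $2^{-q}\Psi$, where
$$
\Psi=2^\kappa\sum_i\binom{q_i}2 .
$$
We claim that $\Psi\ge4\lfloor(q-1)^2/4\rfloor$ for every partition of $q$ that has a part of size at least two.

For $\kappa=1$, we have $\Psi=q(q-1)\ge(q-1)^2$. For $\kappa=2$, the minimum occurs at the most even split and equals the claimed bound.

For $\kappa\ge3$, let $a\le b$ be the two smallest parts, and let $c$ be the largest of the others. Then $c\ge\max\{b,2\}$. Merging $a$ and $b$ halves $2^\kappa$ and adds $ab$ to the sum. So it does not increase $\Psi$, provided that
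$$
ab\le\sum_i\binom{q_i}2. \tag{C.1}
$$
If $c\ge3$, then (C.1) follows from
$$
\binom a2+\binom b2-ab=\frac{(b-a)^2-(a+b)}2\ge-b\ge-\binom c2 .
$$
If $c=2$, the right side of (C.1) is the number of parts of size two. The inequality then holds for $(a,b)=(1,1)$, for $(a,b)=(1,2)$, and for $(a,b)=(2,2)$ with $\kappa\ge4$. The only remaining partition is $(2,2,2)$, where $\Psi=24=4\lfloor25/4\rfloor$. Induction on $\kappa$ proves the claim, and hence the lower bound on $\theta(q,2)$.

For the upper bound, let $S$ consist of two disjoint cliques of sizes $\lfloor q/2\rfloor$ and $\lceil q/2\rceil$. Since $q\ge5$, it contains a triangle. The three edges of a triangle sum to zero, so $0\in\operatorname{aff}(S)$. Thus $A=\operatorname{aff}(S)$ satisfies $A=A^0=L$, and both nonzero strategies earn $\lfloor(q-1)^2/4\rfloor/2^{q-2}$. ∎

### C.3 Proof of Theorem 9

(a) One parity attains $3/4$ by Theorem 3. For the upper bound, use $P=S_{3,1}$ and $A=\{y:y_1+y_2+y_3=1\}$.

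Under a strategy $(g,\lambda)$, the columns $Y_1,Y_2,Y_3\in\mathbb F_2^\ell$ are uniform subject to having sum $\lambda$. In particular, they are pairwise independent and uniform. Put $f=(-1)^g$, $f_j=f(Y_j)$ and $b=\mathbb Ef$. The indicator that exactly one label is positive equals
$$
\frac18\Big(3+\sum_jf_j-\sum_{i<j}f_if_j-3f_1f_2f_3\Big).
$$
Fourier expansion gives $\mathbb E[f_1f_2f_3]=\sum_\xi\hat f(\xi)^3(-1)^{\langle\xi,\lambda\rangle}$.

For $\xi\ne0$, subtracting a constant from $f$ does not change $\hat f(\xi)$. Hence $|\hat f(\xi)|\le\min_{c=\pm1}\mathbb E|f-c|=1-|b|$. By Parseval's identity,
$$
-\mathbb E[f_1f_2f_3]\le-b^3+(1-|b|)(1-b^2).
$$
The payoff is therefore at most
$$
\frac38\Big(1+b-b^2-b^3+(1-|b|)(1-b^2)\Big)=\frac38(1-b^2)(2+b-|b|)\le\frac34 .
$$

(b) Let $c_r(z)$ be the number of $r$-tuples of nonzero vectors in $\mathbb F_2^\ell$ with sum $z$. Summing over characters gives
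$$
c_r(z)=\frac{(N-1)^r+(-1)^r\,(N\cdot\mathbf 1\{z=0\}-1)}N .
$$
Its maximum over $z$ is $\lceil(N-1)^r/N\rceil$. The maximum is attained at $z=0$ for even $r$, and at every $z\ne0$ for odd $r$. Define
$$
F(j)=\frac{j}{N^{j-1}}\left\lceil\frac{(N-1)^{j-1}}N\right\rceil .
$$

The $S_{q,1}$-generated spaces are indexed by nonempty sets $J\subseteq[q]$. The space $A_J$ consists of the odd-weight vectors supported on $J$. Under a strategy $(g,\lambda)$, the columns outside $J$ are zero, and the columns in $J$ are uniform subject to having sum $\lambda$.

For the lower bound, take $\lambda=(1,\dots,1)$ and $g(z)=\mathbf 1\{z=\lambda\}$, which is a conjunction with $g(0)=0$. Let $j=|J|$. To count the satisfying outcomes, choose the column equal to $\lambda$ and add $\lambda$ to the other $j-1$ columns in $J$. The results must be nonzero vectors with sum $(j-1)\lambda$. The payoff is thus $j\,c_{j-1}((j-1)\lambda)/N^{j-1}=F(j)$.

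Every $F(j)$ is positive, and $F(j+1)/F(j)\to1-1/N<1$. So $F$ eventually decreases to zero, and $\min_{j\le q}F(j)=F(q)$ for all large $q$.

For the upper bound, use $J=[q]$.

- If $g$ is identically zero, the payoff is zero.
- If $g$ equals one at a single point $z$, the same count gives payoff $q\,c_{q-1}(\lambda+qz)/N^{q-1}\le F(q)$.
- If $g$ equals one at two or more points, the payoff is at most $q(1-2/N)^{q-1}$, because any $q-1$ columns are independent and uniform. For large $q$, this is at most $(q/N)(1-1/N)^{q-1}\le F(q)$. ∎

### C.4 Proof of Theorem 10

If some parity satisfies a bag $B$, then $X_B\mathbb F_2^d$ meets $S_{q,t}$. By Theorem 2(a), a uniformly random parity satisfies $B$ with probability at least $2^{-s}$. Its expected accuracy is therefore at least $2^{-s}\,\mathrm{OPT}$. The derandomization in Appendix A.1 applies with $W=\mathbb F_2^d$ and does not use realizability.

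For hardness, define a linear space $L$ as follows.

- If $2t\ge q$, let $L=\{y:\ y_j=0\text{ for }j>t\}$.
- If $t$ is odd and $2t<q$, let $L=\{y:\ y_1=\dots=y_t,\ \ y_{t+1}+\dots+y_q=0\}$.

In both cases $\dim L=s$, and the indicator $y^*$ of $[t]$ is the only vector of weight $t$ in $L$. In the second case, this holds because the vectors of $L$ with $y_1=0$ have even weight.

Let $\mu$ output $y^*$ with probability $1-\varepsilon'$ and a uniform element of $L$ otherwise, where $\varepsilon'\in(0,\varepsilon]$ is rational. Its support is $L$, and $L^0=L^1=L$. Lemma 5, applied to the single pair $(S_{q,t},\mu)$ and to $\mathcal G_{\rm lin}$, has $\alpha\ge1-\varepsilon$ and $\beta=2^{-s}$. This gives the stated hardness. ∎
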